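# A Cube-Root Barrier for Concave Spectral-Assisted Surrogate Likelihoods in Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral-assisted likelihood methods estimate one latent position of a generalized random dot product graph after replacing the others by their spectral embedding. They match an oracle who knows the other positions when the rescaled edge probabilities lie in $[\delta,1-\delta]$ for a fixed $\delta$. We determine how fast this margin may shrink. Let $n$ be the number of vertices and $N$ the degree scale. We assume fixed dimension, well-conditioned latent positions, and $\delta\gg N^{-1/2}\log n$.

Our main result is a lower bound in rank two. If $N\delta^3\to0$, the maximizer of every nonrandom, differentiable, strictly concave plug-in surrogate has a worst-case error of at least order $(N\delta^3)^{-1/6}$ oracle standard errors. An explicit surrogate attains this order. We also treat the variational method SANVI of Wu and Xie, with a flat prior and a polynomially small truncation level below the margin. In rank two, its credible ellipsoids have uniformly correct asymptotic coverage if and only if $N\delta^3\to\infty$. The barrier is not information-theoretic: a bias-corrected one-step estimator has the oracle limit law throughout the range considered.

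## 1 Introduction

Random dot product graphs (Young and Scheinerman, 2007) and their indefinite generalization, the GRDPG (Rubin-Delanchy et al., 2022), describe a network through low-dimensional latent positions. The standard estimator of these positions is the adjacency spectral embedding, or ASE (Sussman et al., 2012). It ignores the unequal variances of the edges, and a line of work improves it by likelihood-based refinement.

Xie and Xu (2023) showed that one Fisher scoring step attains the asymptotic covariance of an oracle who knows all positions but one; see also Xie (2024). Wu and Xie (2022) obtained the same limit from a concave surrogate likelihood. The closest work to ours is Wu and Xie (2025). They continue the Bernoulli log-likelihood concavely to the whole real line and insert the ASE, which gives the extended surrogate likelihood (ESL). They prove that its maximizer is efficient. For dense graphs they also prove Bernstein–von Mises theorems for its posterior and for a Gaussian variational approximation, called SANVI. Lee and Xie (2026) treat iterated scoring with covariates.

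These efficiency theorems keep the rescaled edge probabilities at a fixed distance $\delta$ from the boundary. Yet the boundary is where likelihood weighting gains most, and it is the reason for extending the likelihood at all. The minimax bounds of Xie and Xu (2020) and Yan and Levin (2023) use unweighted norms, so they do not show whether the large oracle information near the boundary can be exploited.

In this paper, we show that the plug-in approach stops being efficient at $\delta\asymp N^{-1/3}$, where $N$ is the degree scale. At that margin the ASE still estimates every edge probability with vanishing relative error.

The following heuristic explains the exponent. The ASE perturbs a rescaled probability $t$ by about $N^{-1/2}$. The score weights that probability by $1/t$, which produces a bias of order $1/(Nt)$. The oracle standard error is $\sqrt{t/N}$, and the two agree at $t=N^{-1/3}$. Flattening the weight below a level $\kappa$ gives bias $1/(N\kappa)$ and standard error $\sqrt{\kappa/N}$, hence an error of at best $N^{-2/3}$. Our main theorem shows that no other concave surrogate escapes this trade-off.

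The table gives the worst-case orders in rank two, under Assumption 1 below and $N\delta^3\to0$.

| Estimator | Error in oracle standard errors |
|---|---|
| ESL maximizer and flat-prior SANVI mean, with tuning (2.3) and $\delta\gg N^{-2/5}$ | $(N\delta^3)^{-1/2}$ |
| Best concave surrogate (Definition 2.2) | $(N\delta^3)^{-1/6}$ |
| Bias-corrected one-step estimator | $1$, with the oracle limit law |

Several ingredients are classical. The bias is an incidental-parameter effect (Neyman and Scott, 1948), of the kind found under measurement error (Stefanski, 1985). Our correction follows the corrected-score idea (Nakamura, 1990) and the identity of Stein (1981). That convexity restricts the weight function of a proper loss is known (Reid and Williamson, 2010). Our lower bound cannot assume that the surrogate is proper or twice differentiable, and it must work with the actual, dependent errors of the ASE. We derive the required regularity from the supposed accuracy of the estimator.

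Section 2 defines the model and the class of surrogates. Section 3 states the results, Section 4 computes an example, and Section 5 discusses their limits. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_{2\to\infty}$ the largest row norm. Constants in $\lesssim$ and $O(\cdot)$ depend only on the fixed quantities $d,\lambda,K$ below, and never on $\delta$.

## 2 Generalized random dot product graphs and concave surrogate likelihoods

### 2.1 Background on the model

Fix $d=p+q$ and $\lambda\in(0,1/30]$, and let $J=\operatorname{diag}(I_p,-I_q)$. For $X_0\in\mathbb R^{n\times d}$ with rows $x_{0j}$ and a sparsity factor $\rho\in(0,1]$, put
$$
N=n\rho,\qquad y_j=Jx_{0j},\qquad u_{jk}=x_{0j}^Ty_k,\qquad v_{jk}=u_{jk}(1-\rho u_{jk}).
$$

**Definition 2.1 (GRDPG with margin $\delta$).** The class $\mathcal X_n(\delta)$ consists of the matrices $X_0$ whose first $p$ columns are orthogonal to the last $q$, and which satisfy
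$$
\|x_{0j}\|\le1,\qquad X_0^TX_0\succeq n\lambda I_d,\qquad \delta\le u_{jk}\le1-\delta\quad\text{for all }j,k.
$$
The adjacency matrix $A$ is symmetric, with independent entries $A_{jk}\sim\text{Bernoulli}(\rho u_{jk})$ for $j\le k$.

Let the diagonal matrix $S_A$ hold the $d$ eigenvalues of $A$ of largest modulus, in decreasing order, and let $U_A$ hold their eigenvectors. The ASE is $\breve X=U_A|S_A|^{1/2}$, and its signature-adjusted version is $\widetilde X=\breve X\operatorname{sgn}(S_A)$. Their rows are $\breve x_j$ and $\widetilde x_j$.

We use the alignment matrix $W$ of Wu and Xie (2025). It is block diagonal, and its blocks are the orthogonal polar factors of the $p\times p$ and $q\times q$ diagonal blocks of $U_A^TX_0(X_0^TX_0)^{-1/2}$. The oracle information for vertex $i$ and the standardized error of an estimate $x$ are
$$
G_i=\frac1n\sum_j\frac{y_jy_j^T}{v_{ij}},\qquad T_i(x)=\sqrt n\,G_i^{1/2}(W^Tx-\rho^{1/2}x_{0i}).\tag{2.1}
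$$
An estimator is *oracle efficient* if its standardized error converges in law to $\mathrm N(0,I_d)$.

### 2.2 Concave surrogate likelihood functions

**Definition 2.2 (Concave surrogate).** A concave surrogate is a pair $f=(f_0,f_1)$ of differentiable, strictly concave functions on $\mathbb R$. The pair is nonrandom but may depend arbitrarily on $n,\rho,\delta$. Its estimator $\widehat x_i^f$ maximizes
$$
\ell_i^f(x)=\sum_{j=1}^n f_{A_{ij}}(x^T\widetilde x_j),\qquad x\in\mathbb R^d.\tag{2.2}
$$
If there is no unique maximizer, we take the error to be infinite.

The ESL is the case $f_1(t)=\psi(t)$, $f_0(t)=\psi(1-t)$. Here $\psi=\log$ on $[\tau,1]$, and $\psi$ is continued beyond each endpoint by its second-order Taylor polynomial. We write $\widehat x_i$ for the ESL maximizer.

We use the flat prior, as in the experiments of Wu and Xie (2025), so the posterior $\pi_i$ is proportional to $\exp(\ell_i^f)$. The SANVI posterior $q_i^*$ minimizes $D_{\rm KL}(\cdot\,\|\,\pi_i)$ over Gaussian laws, and $x_i^*$ is its mean. Results specific to the ESL assume
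$$
n^{-K}\le\tau\le\rho\delta/2\quad\text{for some fixed }K.\tag{2.3}
$$
Under Assumption 1, this covers both their theoretical choice $\delta^2<\tau/\rho<\delta/2$ and their practical choice $\tau\asymp1/n$.

## 3 The cube-root barrier

**Assumption 1.** The sequences $\rho=\rho_n\in(0,1]$ and $\delta=\delta_n\in(0,1/8]$ satisfy $\sqrt N\,\delta/\log n\to\infty$.

The limit theorems below hold along every sequence of matrices $X_0\in\mathcal X_n(\delta)$ and vertices $i$, and hence uniformly.

### 3.1 The extended surrogate likelihood and SANVI

Let $\Pi=X_0(X_0^TX_0)^{-1}X_0^T$, and define
$$
\Gamma_{ij}=\sum_k\Pi_{ik}^2v_{jk},\qquad b_i=(NG_i)^{-1/2}\sum_j\frac{(1-2\rho u_{ij})\Gamma_{ij}}{v_{ij}^2}\,y_j.
$$
To first order, $\Gamma_{ij}/\rho$ is the variance that the embedding of vertex $j$ adds to $u_{ij}$. The vector $b_i$ is the resulting standardized bias.

**Theorem 3.1.** *Suppose Assumption 1 and (2.3) hold, and $N^{2/5}\delta\to\infty$. Then $\|b_i\|\lesssim(N\delta^3)^{-1/2}$. For both $x=\widehat x_i$ and $x=x_i^*$,*
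$$
T_i(x)=Z_n+b_i+o_P\{1+(N\delta^3)^{-1/2}\},\qquad Z_n\xrightarrow{\mathcal L}\mathrm N(0,I_d).
$$
*Moreover, $\pi_i$ and $q_i^*$ are within total variation distance $o_P(1)$ of $\mathrm N(\widehat x_i,(nWG_iW^T)^{-1})$.*

Thus efficiency and the Bernstein–von Mises property extend to $N\delta^3\to\infty$, including for sparse graphs. Just below that threshold the posterior keeps the oracle spread but can have the wrong center. For $\alpha\in(0,1)$, let $\mathcal C_i$ be the central ellipsoid of $q_i^*$-probability $1-\alpha$.

**Corollary 3.2.** *Suppose Assumption 1 and (2.3) hold, and $(p,q)=(2,0)$. The worst-case coverage*
$$
\inf_{X_0\in\mathcal X_n(\delta)}\ \min_i\ \mathbb P(\rho^{1/2}Wx_{0i}\in\mathcal C_i)
$$
*tends to $1-\alpha$ if and only if $N\delta^3\to\infty$. It tends to zero if $N\delta^3\to0$.*

### 3.2 A lower bound for all concave surrogates

One might hope to restore efficiency by changing $\tau$, extending the logarithm differently, or replacing it altogether. Our main theorem rules this out.

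**Theorem 3.3.** *Suppose Assumption 1 holds, $(p,q)=(2,0)$, and $N\delta^3\to0$. There is an absolute constant $c>0$ such that every sequence of concave surrogates satisfies*
$$
\liminf_{n\to\infty}\ \sup_{X_0\in\mathcal X_n(\delta)}\mathbb P\Big\{\|T_1(\widehat x_1^f)\|>c\,(N\delta^3)^{-1/6}\Big\}\ge\frac13.
$$

The proof uses only stochastic block models with at most three blocks and one additional vertex. To see that the exponent is exact, put $\kappa=N^{-1/3}$ and define a surrogate by
$$
f_a'(t)=\frac{a-t}{\max\{t(1-t)+\rho\kappa,\ \rho\kappa/2\}},\qquad a\in\{0,1\}.\tag{3.1}
$$
This surrogate does not depend on $\delta$.

**Theorem 3.4.** *Suppose Assumption 1 holds. Then (3.1) is a concave surrogate, and for any signature*
$$
\|T_i(\widehat x_i^f)\|=O_P\{1+(N\delta^3)^{-1/6}\}.
$$
*If $N\delta^3\to\infty$, its estimator is oracle efficient.*

### 3.3 A bias-corrected one-step estimator

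A criterion of the form (2.2) cannot adapt to $\Gamma_{ij}$, but this quantity is easy to estimate. Put
$$
\widetilde p_{jk}=\breve x_j^T\widetilde x_k,\quad \widetilde V_{jk}=\widetilde p_{jk}(1-\widetilde p_{jk}),\quad \widetilde\Gamma_{ij}=\sum_k(U_AU_A^T)_{ik}^2\widetilde V_{jk},\quad \widetilde{\mathcal I}_i=\sum_j\frac{\widetilde x_j\widetilde x_j^T}{\widetilde V_{ij}},
$$
and define
$$
\widehat x_i^{\rm BC}=\breve x_i+\widetilde{\mathcal I}_i^{-1}\sum_j\widetilde x_j\left\{\frac{A_{ij}-\widetilde p_{ij}}{\widetilde V_{ij}}-\frac{(1-2\widetilde p_{ij})\widetilde\Gamma_{ij}}{\widetilde V_{ij}^2}\right\}.
$$
Without the last term this is the estimator of Xie and Xu (2023). Since $\widetilde\Gamma_{ij}$ is a quadratic form in row $i$ of $U_A$, all $n$ estimates cost $O(n^2)$ operations once the embedding is known.

**Theorem 3.5.** *Suppose Assumption 1 holds. For any signature, $\widehat x_i^{\rm BC}$ is oracle efficient, and*
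$$
\big\|\widetilde{\mathcal I}_i^{1/2}(\widehat x_i^{\rm BC}-\rho^{1/2}Wx_{0i})\big\|^2\xrightarrow{\mathcal L}\chi^2_d.
$$

## 4 A three-block example

Take three blocks of sizes $n/3+O(1)$, with latent positions
$$
(1/2,\delta),\qquad(\delta,1/2),\qquad(1/2,1/2),
$$
and let $\delta\to0$. For large $n$ this rank-two model belongs to $\mathcal X_n(\delta)$, and
$$
n(X_0^TX_0)^{-1}\to4\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.
$$

Let $i$ lie in the first block and $j$ in the second. For $k$ in the three blocks, $n\Pi_{ik}$ tends to $2,-1,1$, respectively. Up to $o(1)$, the corresponding values of $v_{jk}$ are $0$, $(4-\rho)/16$ and $(4-\rho)/16$. Hence $n\Gamma_{ij}\sim(4-\rho)/24$.

Also $v_{ij}\sim\delta$, and the Sherman–Morrison formula gives $y_j^TG_i^{-1}y_j\sim3\delta$. The first and third blocks contribute only $O(N^{-1/2})$ to $b_i$. Therefore
$$
\|b_i\|\sim\frac{4-\rho}{24\sqrt3}\,(N\delta^3)^{-1/2}.\tag{4.1}
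$$
By symmetry, the bias bound in Theorem 3.1 is attained in order at two thirds of the vertices.

## 5 Discussion

The margin $N^{-1/3}$ is the limit of uniform oracle efficiency for concave plug-in surrogates. Past it, estimating the variance of the embedding restores efficiency at the same order of computational cost. Small margins are not exotic: the block model simulated by Wu and Xie (2025) has an edge probability of $0.98$ and $n\le10^4$, so $n\delta^3\le0.08$. Our results are asymptotic, and we have not measured their finite-sample effect.

The loss (2.1) is the one that governs confidence sets. The bias lies in directions of high information, so our results do not show a loss in the unweighted sum of squared errors. Theorem 3.3 concerns maximizers of (2.2). It does not cover data-dependent surrogates or repeated updates of the embedding. We also make no claim when Assumption 1 fails.

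## Appendix A: Preliminary Results

Assumption 1 is in force throughout. Unless stated otherwise, bounds on random quantities hold with probability $1-o(1)$, uniformly over $\mathcal X_n(\delta)$. Write
$$
X=X_0,\quad P=\mathbb EA,\quad E=A-P,\quad L=\sqrt{\log n},\quad \epsilon=L/\sqrt N,\quad r=L/N.
$$
Then $L\epsilon=o(\delta)$ and $L^2=o(\sqrt N)$.

Let $\widehat Y=\rho^{-1/2}\widetilde XW$ have rows $\widehat y_j$. We parametrize $x=\rho^{1/2}W\vartheta$, so that
$$
x^T\widetilde x_j=\rho\,\vartheta^T\widehat y_j,\qquad T_i(x)=(NG_i)^{1/2}(\vartheta-x_{0i}).
$$

The first lemma is a version of the expansion in Xie (2024) and Wu and Xie (2025, Theorem A.1). We prove it by the leave-one-out method of Abbe et al. (2020), to show that its constants do not involve $\delta$.

**Lemma A.1.** *We have $\widehat Y=XJ+EX(\rho X^TX)^{-1}+R$, where $\|EX\|_{2\to\infty}\lesssim N\epsilon$ and $\|R\|_{2\to\infty}\lesssim r$.*

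*Proof.* After a block-orthogonal rotation, $P=USU^T$ and $\rho^{1/2}X=U|S|^{1/2}$, where $U^TU=I_d$ and $S$ is diagonal with $|S_{kk}|\asymp N$.

For independent edges with means at most $N/n$, where $N\ge\log n$, Theorem 5.2 of Lei and Rinaldo (2015) gives $\|E\|\le C\sqrt N$ with probability at least $1-1/n$. The diagonal changes this norm by at most one. Bernstein's inequality gives the bound on $EX$, and Chebyshev's gives $\|U^TEU\|\le L$. By Weyl's inequality, $\operatorname{sgn}(S_A)=J$ and the diagonal entries of $|S_A|$ have order $N$.

Let $M=U^TU_A$. Then
$$
U_A-UM=(I-UU^T)EU_AS_A^{-1}=O(N^{-1/2}),\qquad MS_A-SM=U^TEU_A=O(L).
$$
The first identity gives $M^TM=I+O(1/N)$. Read entrywise, the second shows that the off-diagonal blocks of $M$ are $O(L/N)$ and that $M|S_A|^{1/2}-|S|^{1/2}M=O(L/\sqrt N)$. In particular, $M=W^T+O(L/N)$.

Put $\widehat X=\widehat YJ$ and $\Delta=\widehat X-X$. The preceding bounds give $\rho\|\Delta\|^2\lesssim1$ and $\rho\|X^T\Delta\|\lesssim L$. Hence $\rho X^T\widehat X$ and $\rho\widehat X^T\widehat X$ both equal $\rho X^TX+O(L)$. With $\nu=\|E\Delta\|_{2\to\infty}$, the identity $\widehat Y=A\widehat X(\rho\widehat X^T\widehat X)^{-1}$ yields
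$$
\|R\|_{2\to\infty}\lesssim(L+\nu)/N,\qquad\|\Delta\|_{2\to\infty}\lesssim\epsilon+\nu/N.
$$

It remains to bound $\nu$. Let $D=U_AU_A^TX-X=\Delta+\widehat X\,O(L/N)$. Obtain $E^{(j)}$ by setting row and column $j$ of $E$ to zero, and define $D^{(j)}$ from $P+E^{(j)}$ as $D$ is defined from $A$. The Davis–Kahan theorem gives $\|D^{(j)}\|_F\lesssim\rho^{-1/2}$ and
$$
\|D-D^{(j)}\|\lesssim\frac{\|(E-E^{(j)})\widehat X\|}{N}\lesssim\frac{\|E\widehat X\|_{2\to\infty}+\sqrt N\|\widehat X\|_{2\to\infty}}N\lesssim\epsilon+\frac\nu N.
$$
Row $j$ of $E$ is independent of $D^{(j)}$. Bernstein's inequality therefore gives, for all $j$,
$$
\|E_{j*}D^{(j)}\|\lesssim L\sqrt\rho\,\|D^{(j)}\|_F+L^2\|D^{(j)}\|_{2\to\infty}.
$$
Combining these bounds, $\nu\lesssim L+(L^2+\sqrt N)(\epsilon+\nu/N)\lesssim L+\nu/\sqrt N$. Thus $\nu\lesssim L$. ∎

The next lemma is a special case of the variance drop inequality (Madiman and Barron, 2007).

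**Lemma A.2.** *If $F_j$ is a square-integrable function of row $j$ of $A$, then $\operatorname{var}(\sum_jF_j)\le2\sum_j\operatorname{var}(F_j)$.*

*Proof.* Take the Hoeffding decomposition of each $F_j$ in the independent edges. A nonempty set of edges lies within at most two rows. Each orthogonal component of the sum therefore has at most two terms, and the Cauchy–Schwarz inequality applies. ∎

Now fix $i$ and put $\theta=x_{0i}$. Define
$$
c_k=(\rho X^TX)^{-1}x_{0k},\qquad\xi_j=\sum_{k\ne i}c_kE_{jk},\qquad z_j=y_j+\xi_j.
$$
Since $\|c_k\|\lesssim1/N$, Lemma A.1 and a moment calculation give
$$
\max_j\|\xi_j\|\lesssim\epsilon,\qquad\max_j\|\widehat y_j-z_j\|\lesssim r,\qquad\mathbb E\|\xi_j\|^4\lesssim N^{-2}.\tag{A.1}
$$
The family $(\xi_j)_{j\ne i}$ is independent of row $i$, while $\xi_i$ is a function of that row.

For a sequence $\kappa\in[0,1]$, set $s=\delta+\kappa$, $s_j=v_{ij}+\kappa\in[s/2,2]$, and
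$$
w(t)=\frac1{t(1-\rho t)+\kappa},\qquad H=\rho\sum_j\frac{y_jy_j^T}{s_j},
$$
$$
Z_n=H^{-1/2}\sum_j\frac{y_jE_{ij}}{s_j},\qquad b=-H^{-1/2}\sum_j\Gamma_{ij}w'(u_{ij})y_j.
$$
When $\kappa=0$, we have $H=NG_i$ and $b=b_i$. In general, $H\succeq(\lambda N/2)I$ and $\Gamma_{ij}\lesssim1/n$.

Let $a_j=\|H^{-1/2}y_j\|+\epsilon/\sqrt N$, so that $\|H^{-1/2}y\|\lesssim a_j$ whenever $\|y-y_j\|\lesssim\epsilon$. Taking a trace and then applying the Cauchy–Schwarz inequality gives
$$
a_j\lesssim N^{-1/2},\qquad\rho\sum_j\frac{a_j^2}{s_j}\lesssim1,\qquad\rho\sum_j\frac{a_j}{s_j^k}\lesssim\sqrt N\,s^{1/2-k}\quad(k=1,2,3).\tag{A.2}
$$
Direct differentiation gives
$$
|w^{(k)}(t)|\lesssim s_j^{-1-k}\qquad\text{for }|t-u_{ij}|\le s_j/4,\ k=0,1,2.\tag{A.3}
$$

It follows that $\|b\|\lesssim(Ns^3)^{-1/2}$. The summands of $Z_n$ are $O(N^{-1/2}/s)=o(1)$, and its covariance lies between $(1+2\kappa/\delta)^{-1}I$ and $I$. Thus $Z_n=O_P(1)$, and $Z_n$ is asymptotically standard normal if $\kappa/\delta\to0$.

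**Lemma A.3 (Corrected score).** *Let $t_j=\vartheta^T\widehat y_j$, where $\vartheta$ is either $\theta$ or $J\widehat y_i$. Then*
$$
H^{-1/2}\sum_j\widehat y_j\big\{w(t_j)(A_{ij}-\rho\theta^T\widehat y_j)+\Gamma_{ij}w'(t_j)\big\}=Z_n+o_P(1),\tag{A.4}
$$
$$
H^{-1/2}\sum_j\widehat y_j\Gamma_{ij}w'(t_j)=-b+o_P\{(Ns^3)^{-1/2}\}.\tag{A.5}
$$

*Proof.* We have $|t_j-u_{ij}|\lesssim\epsilon=o(s)$. By (A.2) and (A.3), the error in (A.5) is at most a constant times
$$
\frac\epsilon n\sum_j\big(N^{-1/2}s_j^{-2}+a_js_j^{-3}\big)\lesssim\frac\epsilon s(Ns^3)^{-1/2}.
$$

For (A.4), discard the terms $j=i$ on both sides, which are $O(N^{-1/2}/s)$. Next replace each $\widehat y_j$ by $z_j$, including inside $\vartheta$. By the mean value theorem, the change is at most a constant times
$$
r\sum_j\Big(N^{-1/2}+\frac{a_j}{s_j}\Big)\Big(\frac{|E_{ij}|}{s_j}+\rho\Big).
$$
As $\mathbb E|E_{ij}|\le2\rho s_j$, this has expectation $O(r\sqrt{N/s})=o(1)$. Now $\vartheta$ depends only on row $i$, and $\|\vartheta-\theta\|\lesssim\epsilon$. Write $A_{ij}-\rho\theta^Tz_j=E_{ij}-\rho\theta^T\xi_j$.

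*The terms containing $E_{ij}$.* They differ from those of $Z_n$ by $\sum_{j\ne i}d_j(\vartheta)E_{ij}$, where
$$
d_j(\vartheta)=H^{-1/2}\{z_jw(\vartheta^Tz_j)-y_jw(u_{ij})\},\qquad\|d_j(\vartheta)\|\lesssim\epsilon\big(N^{-1/2}s_j^{-1}+a_js_j^{-2}\big).
$$
Condition on $(\xi_j)_{j\ne i}$. For a fixed $\vartheta$ within $O(\epsilon)$ of $\theta$, the sum has variance $O(\epsilon^2/s^2)$ and summands $O(\epsilon N^{-1/2}s^{-2})$. Its Lipschitz constant in $\vartheta$ is $O(n^{3/2})$. Bernstein's inequality on an $n^{-2}$-net bounds its supremum over this ball by
$$
O\big(L\epsilon/s+L^2\epsilon N^{-1/2}s^{-2}+n^{-1/2}\big)=o(1).
$$

*The remaining terms.* Condition instead on row $i$, which fixes $\vartheta$. Multiply $w$ by a smooth cutoff to obtain a function $w_j$ that equals $w$ on $|t-u_{ij}|\le s_j/8$ and satisfies (A.3) on all of $\mathbb R$. With probability $1-o(1)$, the remaining terms equal $\rho\sum_{j\ne i}Q_j$, where
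$$
F_j(\xi)=H^{-1/2}(y_j+\xi)\,w_j\{\vartheta^T(y_j+\xi)\},
$$
$$
Q_j=\rho^{-1}\Gamma_{ij}H^{-1/2}z_jw_j'(\vartheta^Tz_j)-F_j(\xi_j)\,\theta^T\xi_j.
$$
By (A.1), $\mathbb E\|Q_j\|^2\lesssim a_j^2/(Ns_j^2)$. Lemma A.2 and (A.2) show that each coordinate of $\rho\sum Q_j$ has variance $O\{1/(Ns)\}$.

To compute the mean, use the following identity. A centered Bernoulli($\pi$) variable $\zeta$ satisfies $\mathbb E\{\zeta h(\zeta)\}=\pi(1-\pi)\{h(1-\pi)-h(-\pi)\}$. Apply this to each $E_{jk}$ in $\theta^T\xi_j$, and then apply Taylor's theorem. With $\Sigma_j=\operatorname{cov}(\xi_j)=O(1/N)$ and $\rho\sum_k\|c_k\|^3\lesssim N^{-2}$, we obtain
$$
\mathbb E\{F_j(\xi_j)\theta^T\xi_j\}=\mathbb E\{DF_j(\xi_j)\}\Sigma_j\theta+O\big\{N^{-2}(a_js_j^{-3}+N^{-1/2}s_j^{-2})\big\}.
$$
Here
$$
DF_j(\xi_j)\Sigma_j\theta=H^{-1/2}\Sigma_j\theta\,w_j(\vartheta^Tz_j)+(\vartheta^T\Sigma_j\theta)H^{-1/2}z_jw_j'(\vartheta^Tz_j).
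$$
Since $\rho\,\theta^Tc_k=\Pi_{ik}$, we have $\vartheta^T\Sigma_j\theta=\rho^{-1}\Gamma_{ij}+O(\epsilon/N)$. The leading terms of $\mathbb EQ_j$ therefore cancel, and (A.2) gives
$$
\rho\sum_{j\ne i}\|\mathbb EQ_j\|\lesssim N^{-1/2}s^{-1}+\epsilon N^{-1/2}s^{-3/2}+N^{-3/2}s^{-5/2}=o(1).\qquad∎
$$

**Lemma A.4 (Local expansion).** *Let $f$ be a concave surrogate such that $\frac{d}{dt}f_a(\rho t)=(a-\rho t)w(t)$ whenever $|t-u_{ij}|\le s/8$ for some $j$. Put $\ell(\vartheta)=\sum_jf_{A_{ij}}(\rho\vartheta^T\widehat y_j)$. Uniformly on any ball about $\theta$ of deterministic radius $o(s)$,*
$$
-H^{-1/2}\nabla^2\ell(\vartheta)H^{-1/2}=I+o_P(1).\tag{A.6}
$$
*If also $N^{2/5}s\to\infty$, the maximizer $\widehat\theta$ satisfies*
$$
H^{1/2}(\widehat\theta-\theta)=Z_n+b+o_P(B_n),\qquad B_n=1+(Ns^3)^{-1/2}.
$$

*Proof.* With $t_j=\vartheta^T\widehat y_j=u_{ij}+o(s)$, differentiation gives
$$
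-\nabla^2\ell(\vartheta)=\sum_j\widehat y_j\widehat y_j^T\,w(t_j)^2\{(A_{ij}-\rho t_j)^2+\rho\kappa\}.
$$
Because $(E_{ij}^2+\rho\kappa)^{1/2}\ge\rho s/2$, the scalar weights are uniformly $\{1+o(1)\}\chi_j$, where $\chi_j=(E_{ij}^2+\rho\kappa)/s_j^2$.

The $\chi_j$ are independent, with means $\rho/s_j$ and variances at most $\rho/s_j^3$. Hence $H^{-1/2}\sum_j\chi_jy_jy_j^TH^{-1/2}$ has mean $I$, and the variances of its entries are at most $\rho\sum_ja_j^4s_j^{-3}\lesssim1/(Ns^2)$. Also
$$
\sum_j\chi_j\|H^{-1/2}(\widehat y_j-y_j)\|^2=O_P(\epsilon^2/s)=o_P(1).
$$
The Cauchy–Schwarz inequality now gives (A.6).

By Lemma A.3, $H^{-1/2}\nabla\ell(\theta)=Z_n+b+o_P(B_n)=O_P(B_n)$. The condition on $s$ gives $B_n/\sqrt N=o(s)$. So (A.6) holds on $\|H^{1/2}(\vartheta-\theta)\|\le M_nB_n$ for some $M_n\to\infty$. On the boundary of this ellipsoid, $\ell$ is smaller than $\ell(\theta)$. By concavity the maximizer lies inside, and expanding its gradient equation proves the claim. ∎

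## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorem 3.1

By (2.3), the ESL satisfies Lemma A.4 with $\kappa=0$. This proves the assertions about $b_i$ and $\widehat x_i$.

Put $V(h)=\ell(\widehat\theta)-\ell(\widehat\theta+H^{-1/2}h)$. Since $(B_n+\log n)/\sqrt N=o(\delta)$, (A.6) gives $V(h)=\{1+o_P(1)\}\|h\|^2/2$ uniformly on $\|h\|\le\log n$. Outside this ball, convexity and $|\psi''|\le n^{2K}$ give
$$
\|h\|(\log n)/4\le V(h)\le n^{O(1)}\|h\|^2.
$$
Consequently, with $\varphi_d$ the standard normal density, $\int e^{-V}\to(2\pi)^{d/2}$ and $\int V\varphi_d\to d/2$ in probability. In the coordinate $h$, this implies $D_{\rm KL}(\varphi_d\|\pi_i)=o_P(1)$.

As in Wu and Xie (2025), minimality gives $D_{\rm KL}(q_i^*\|\pi_i)=o_P(1)$, and Pinsker's inequality gives both total variation statements. Convergence of Gaussian laws implies convergence of their parameters. In the coordinate $h$, the mean of $q_i^*$ therefore tends to $0$ and its covariance to $I$. In particular, $T_i(x_i^*)=T_i(\widehat x_i)+o_P(1)$. ∎

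### B.2 Proof of Corollary 3.2

Whenever Theorem 3.1 applies, its proof shows that coverage is the event $\{1+o_P(1)\}\|T_i(x_i^*)\|^2\le\chi^2_{2,1-\alpha}$. If $N\delta^3\to\infty$, the probability of this event tends to $1-\alpha$ uniformly.

Otherwise $N\delta^3\le M$ along a subsequence, for some constant $M>0$. Take the example of Section 4 with margin $\delta'=(M/N)^{1/3}\ge\delta$. It belongs to $\mathcal X_n(\delta)$, and Theorem 3.1 applies with $\delta'$. By (4.1), $b_i$ has a nonzero limit along a further subsequence. The limiting chi-square law is then noncentral, so the coverage limit is below $1-\alpha$.

If $N\delta^3\to0$, take $\delta'=\max(\delta,N^{-3/8})$ instead. Theorem 3.1 and (4.1) give $\|T_i(x_i^*)\|\to\infty$ in probability. ∎

### B.3 Proof of Theorem 3.3

Fix $c\in(0,1]$, and suppose that along a subsequence
$$
\mathbb P\{\|T_1(\widehat x_1^f)\|\le c(N\delta^3)^{-1/6}\}\ge2/3\qquad\text{for every }X_0\in\mathcal X_n(\delta).\tag{B.1}
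$$
We shall show that $c\gtrsim1$. All designs below satisfy $X_0^TX_0\succeq(n/30)I$ for large $n$, so the implied constants are absolute. They do not depend on $c$ or $f$. The $o(\cdot)$ terms may depend on $c$ but are uniform over the designs.

Set
$$
\kappa=N^{-1/3},\qquad\omega=cN^{-2/3},\qquad\eta=N^{-5/12}.
$$
The hypotheses imply $\log n=o(N^{1/6})$, and
$$
\epsilon=o(\eta),\quad\epsilon=o(\delta),\quad\delta=o(\kappa),\quad\kappa\eta=o(\omega),\quad\omega/\sqrt\delta\le\eta.
$$
The bound in (B.1) equals $\omega\sqrt{N/\delta}$. On that event, the rescaled maximizer satisfies $\|\widehat\theta-\theta\|\lesssim\eta$.

Define $g_1(t)=f_1'(\rho t)$, $g_0(t)=-f_0'(\rho t)$, and $g=g_0+g_1$. The function $g_1$ is strictly decreasing, and $g_0$ is strictly increasing. Thus
$$
\gamma(a,t)=ag_1(t)-(1-a)g_0(t),\qquad a\in\{0,1\},
$$
is strictly decreasing in $t$. Where $g>0$, put $m=g_0/(\rho g)$, so that $\gamma(a,t)=g(t)\{a-\rho m(t)\}$. The maximizer satisfies
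$$
\sum_j\widehat y_j\,\gamma(A_{1j},\widehat t_j)=0,\qquad\widehat t_j=\widehat\theta^T\widehat y_j.\tag{B.2}
$$
If $t\le t'$ and $g_0,g_1$ are positive at both points, their monotonicity gives
$$
\frac{m(t)}{m(t')}\le\frac{g(t')}{g(t)}\le\frac{1-\rho m(t)}{1-\rho m(t')}.\tag{B.3}
$$

Steps 1–3 show that $m(t)$ is close to $t$, so that the weight $g$ is regular. Step 4 shows that small variance forces $g$ to drop between $\delta$ and $\kappa$. Steps 5–6 show that small bias prevents this drop.

**Step 1: Calibration near $1/4$.** For $u\in[1/8,1/2]$, place vertex 1 at $(\sqrt u,0)$. Divide the other vertices as evenly as possible between $(\sqrt u,\pm1/4)$. Then $u_{1j}=u$ for every $j$.

With positive probability, (B.2) holds, all $|\widehat t_j-u|<C_0\eta$, and
$$
\widehat y_{j1}=\sqrt u+O(\epsilon),\qquad\pi:=\frac{\sum_j\widehat y_{j1}A_{1j}}{\sum_j\widehat y_{j1}}=\rho\{u+O(\epsilon)\}.
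$$
By the first coordinate of (B.2) and monotonicity, $\pi g-g_0$ is negative at $u+C_0\eta$ and positive at $u-C_0\eta$.

Given $t\in[1/5,1/3]$, apply this with $u=t-C_0\eta$ and with $u=t+C_0\eta$. Since $f$ is nonrandom, we obtain numbers $\pi_\pm=\rho\{t\pm C_0\eta+o(\eta)\}$ with $\pi_-g(t)<g_0(t)<\pi_+g(t)$. Hence $g,g_0,g_1$ are positive at $t$, and $m(t)=t+O(\eta)$. By (B.3),
$$
\gamma(a,t)=g(1/4)\{a-\rho/4+O(\eta)(a+\rho)\}\qquad\text{for }t=1/4+O(\eta).\tag{B.4}
$$

**Step 2: The three-block designs.** For $\phi\in\{1/4,1/2\}$, put
$$
y_F=(\phi,1/2),\qquad y(t)=(1/2,0)+4t\,y_F,\qquad e=(2,-4\phi).
$$
Choose $2\delta\le u_*\le u\le5\kappa$ and $|h|\le\delta$. Place vertex 1 at $\theta=(0,1/2)+he$. Place $\lfloor n/3\rfloor$ vertices at each of $y(u_*)$ and $y(u)$, and the rest at $y_F$. Let $\mathcal B$ be the union of the first two blocks, and let $u_j\in\{u_*,u\}$ be the level of $j\in\mathcal B$. Then
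$$
\theta^Ty(t)=t+h,\qquad\theta^Ty_F=1/4,\qquad e^Ty(t)=1,\qquad e^Ty_F=0.
$$
All other inner products of latent positions lie in $[1/8,1/2]$ for large $n$. The limit of $X^TX/n$ has determinant $1/72$ and trace at most $1/3$, so its eigenvalues are at least $1/24$. The design therefore belongs to $\mathcal X_n(\delta)$.

Let $\Pi^0$ be the matrix $\Pi$ at $h=0$, and define
$$
\zeta_j=\rho^{-1}\sum_{k\ge2}\Pi^0_{1k}E_{jk},\qquad j\in\mathcal B.
$$
These variables are independent of row 1, and their joint law does not depend on $h$. Also $\max_j|\zeta_j|\lesssim\epsilon$ and $\theta^T\xi_j=\zeta_j+O(\delta\epsilon)$.

On the event in (B.1), the contribution of the first block to $G_1$ gives $|(\widehat\theta-\theta)^Ty(u_*)|\lesssim\omega\sqrt{u_*/\delta}$. Replacing $y(u_*)$ by any $\widehat y_j$ with $j\in\mathcal B$ changes this by $O(\kappa\eta)=o(\omega)$. So (A.1) gives
$$
\widehat t_j=u_j+h+\zeta_j+O\big(\omega\sqrt{u_*/\delta}\big),\qquad j\in\mathcal B.\tag{B.5}
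$$

Now multiply (B.2) by $e^T$. For $k$ in the third block, $e^T\widehat y_k=e^T\xi_k+O(r)=O(\epsilon)$. By (B.4), that block contributes
$$
g(1/4)\Big\{\sum_ke^T\xi_kE_{1k}+O(r+\epsilon\eta)\sum_k(A_{1k}+\rho)\Big\}.
$$
The first sum has second moment $O(1)$, and the second term is $O(N\eta^2)=O(N^{1/6})$. The term $j=1$ is $O\{g(1/4)\}$ by Step 1. With probability at least $2/3-o(1)$, we thus have both (B.5) and
$$
\Big|\sum_{j\in\mathcal B}(e^T\widehat y_j)\,\gamma(A_{1j},\widehat t_j)\Big|\lesssim g(1/4)N^{1/6},\qquad e^T\widehat y_j=1+O(\epsilon).\tag{B.6}
$$

**Step 3: Calibration near zero.** Take $u_*=u$ and $h=0$. Since $\omega\sqrt{u/\delta}\lesssim\eta\sqrt\kappa\le\epsilon$, (B.5) gives $|\widehat t_j-u|\le C\epsilon$ on $\mathcal B$. The average $\pi$ of the $A_{1j}$ over $\mathcal B$, with weights $e^T\widehat y_j$, equals $\rho\{u+O(\epsilon)\}$.

For $t\le1/4$ we have $g_1(t)\ge g_1(1/4)\gtrsim g(1/4)>0$. Divide (B.6) by the total weight, and use $N^{1/6}/n\le\rho\epsilon$. Monotonicity shows that
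$$
\pi-(1-\pi)g_0(t)/g_1(t)
$$
is at most $C'\rho\epsilon$ at $t=u+C\epsilon$, and at least $-C'\rho\epsilon$ at $t=u-C\epsilon$.

For $t\in[3\delta,4\kappa]$, choose $u=t-C\epsilon$ and $u=t+C\epsilon$ in turn. This gives $g_0(t)/g_1(t)=\rho t/(1-\rho t)+O(\rho\epsilon)$. Hence $g_0$ and $g_1$ are positive on this interval, and with (B.3) we get
$$
m(t)=t+O(\epsilon),\qquad\{1-o(1)\}\frac t{t'}\le\frac{g(t')}{g(t)}\le1+o(1)\qquad(3\delta\le t\le t'\le4\kappa).\tag{B.7}
$$

Put $g_*=g(3\delta)$. Then $g(1/4)\lesssim g_*$, so the bound in (B.6) is $O(g_*N^{1/6})$. From now on, redefine $g_0$ and $g_1$ outside $[3\delta,4\kappa]$ by their values at the nearer endpoint, and change $g,m,\gamma$ accordingly. Weak monotonicity is preserved, and $0<g\le2g_*$ everywhere. In the designs used next, all $\widehat t_j$ with $j\in\mathcal B$ lie in this interval, so the left side of (B.6) is unaffected.

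**Step 4: Bias and variance must both be small.** Take $u_*=4\delta$ and $u\in[4\delta,3\kappa]$. Take $h=\pm C_1\omega$, where $C_1\omega$ bounds the remainder in (B.5).

By (B.7), $\sum_{\mathcal B}|\gamma(A_{1j},\widehat t_j)|\lesssim g_*N\kappa$. Replacing $e^T\widehat y_j$ by one in (B.6) thus costs $O(g_*N\kappa\epsilon)=o(g_*N\omega)$. Define
$$
\mathcal S=\sum_{j\in\mathcal B}\gamma(A_{1j},u_j+\zeta_j).
$$
By monotonicity, each of the following has probability at least $2/3-o(1)$:
$$
\mathcal S\ge-g_*N\omega\ \text{ under }h=C_1\omega,\qquad\mathcal S\le g_*N\omega\ \text{ under }h=-C_1\omega.\tag{B.8}
$$

With $\Psi(t,z)=g(t+z)\{t-m(t+z)\}$, we have
$$
\mathcal S=\sum_{\mathcal B}g(u_j+\zeta_j)E_{1j}+\rho h\sum_{\mathcal B}g(u_j+\zeta_j)+\rho\sum_{\mathcal B}\Psi(u_j,\zeta_j).
$$
The middle term is $O(g_*N\omega)$. By (B.7), $|\Psi(u_j,z)|\lesssim g_*(|z|+\epsilon)$. Lemma A.2 shows that the last term has variance $O(g_*^2\log n)=o(g_*^2N^2\omega^2)$. Its mean, which we call $\mu$, does not depend on $h$.

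Given $(\zeta_j)$, the first term is a sum of independent centered variables bounded by $2g_*$. When $\max_j|\zeta_j|\lesssim\epsilon$, (B.7) shows that its conditional variance is $\{1+o(1)\}\mathcal V$, where
$$
\mathcal V=\rho\sum_{\mathcal B}g(u_j)^2u_j\gtrsim g_*^2N\delta.
$$
As $N\delta\to\infty$, the Berry–Esseen theorem makes this term, divided by $\sqrt{\mathcal V}$, asymptotically standard normal for either sign of $h$.

The standard normal distribution function at $1/3$ is less than $2/3$. So (B.8) forces $\pm\mu+Cg_*N\omega\ge\sqrt{\mathcal V}/3$, that is,
$$
|\mu|+\sqrt{\mathcal V}\lesssim g_*N\omega.\tag{B.9}
$$
Take $u=\kappa$. Then $\sqrt{\mathcal V}\gtrsim g(\kappa)N^{1/3}$ and $N\omega=cN^{1/3}$, so
$$
g(\kappa)\lesssim c\,g_*.\tag{B.10}
$$

**Step 5: Two noise levels.** Since $(0,1/2)=y_F-2\phi\,y(0)$, the quantity $n\Pi^0_{1k}$ equals $-3\phi+O(\kappa)$ on $\mathcal B$ and $3+O(\kappa)$ on the third block. For $j\in\mathcal B$, the corresponding values of $u_{jk}$ are $1/4+O(\kappa)$ and $\phi/2+O(\kappa)$. Hence
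$$
\operatorname{var}(\zeta_j)=\{1+O(\kappa)\}\sigma_\phi^2,\qquad N\sigma_\phi^2=\tfrac32\{\phi+(1-3\rho/4)\phi^2\}.
$$
In particular, $\sigma_{1/4}^2$ and $\sigma_{1/2}^2-\sigma_{1/4}^2$ both have order $1/N$.

The summands of $\zeta_j$ are $O(1/N)$. By the Berry–Esseen theorem, its Kolmogorov distance from $\mathrm N(0,\sigma_\phi^2)$ is $O(\kappa)$. Both laws give mass at least $1-1/n$ to an interval $[-C\epsilon,C\epsilon]$.

The function
$$
z\mapsto\Psi(u_j,z)=u_jg_1(u_j+z)-(\rho^{-1}-u_j)g_0(u_j+z)
$$
is monotone. Its variation on that interval is $O(g_*\epsilon)$, and it is $O(g_*\kappa)$ everywhere. Put $\beta_\phi(t)=\mathbb E\Psi(t,\sigma_\phi Z)$ with $Z$ standard normal. Integration by parts gives
$$
|\mathbb E\Psi(u_j,\zeta_j)-\beta_\phi(u_j)|\lesssim g_*\kappa\epsilon=o(g_*\omega).
$$
Thus (B.9) implies $|\beta_\phi(4\delta)+\beta_\phi(u)|\lesssim g_*\omega$. The choice $u=4\delta$ bounds the first summand, and so
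$$
|\beta_\phi(u)|\lesssim g_*\omega\qquad\text{for all }u\in[4\delta,3\kappa],\ \phi\in\{1/4,1/2\}.\tag{B.11}
$$

**Step 6: Comparing the noise levels.** Let $\zeta'$ and $\zeta''$ be independent centered Gaussian variables with variances $\sigma_{1/4}^2$ and $\sigma_{1/2}^2-\sigma_{1/4}^2$. The function $\bar g(u)=\mathbb Eg(u+\zeta'+\zeta'')$ is smooth. By the definition of $\Psi$,
$$
\Psi(u,\zeta'+\zeta'')=\Psi(u+\zeta'',\zeta')-\zeta''g(u+\zeta'+\zeta'').
$$
Taking expectations and using Gaussian integration by parts gives
$$
(\sigma_{1/2}^2-\sigma_{1/4}^2)\,\bar g'(u)=\mathbb E\beta_{1/4}(u+\zeta'')-\beta_{1/2}(u).
$$

Let $u\in[5\delta,2\kappa]$. Assumption 1 gives $\mathbb P(|\zeta''|>\delta)\le n^{-2}$, and $|\beta_{1/4}(t)|\lesssim g_*(|t|+\kappa)$ for every real $t$. By (B.11) and the Cauchy–Schwarz inequality, the right side above is $O(g_*\omega)$. Hence $|\bar g'(u)|\lesssim g_*N\omega$, and
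$$
|\bar g(5\delta)-\bar g(2\kappa)|\lesssim g_*N\omega\kappa=c\,g_*.
$$

On the other hand, $|\zeta'+\zeta''|\le\delta$ with probability $1-o(1)$. So (B.7) and (B.10) give
$$
\bar g(5\delta)\ge\{1/2-o(1)\}g_*,\qquad\bar g(2\kappa)\le g(\kappa)+o(g_*)\lesssim c\,g_*.
$$
It follows that $1\lesssim c$. Thus (B.1) is impossible for a sufficiently small absolute constant $c$. ∎

### B.4 Proof of Theorem 3.4

The function $f_a'$ in (3.1) is continuous. Except at two points, its derivative is one of
$$
-\frac{(a-t)^2+\rho\kappa}{\{t(1-t)+\rho\kappa\}^2},\qquad-\frac2{\rho\kappa}.
$$
So $f_a$ is strictly concave.

If $|t-u_{ij}|\le s/8$, then $t(1-\rho t)+\kappa\ge\delta/2+\kappa-3s/16\ge\kappa/2$. Lemma A.4 therefore applies with $s\ge\kappa=N^{-1/3}$ and $B_n\le2$. It gives $H^{1/2}(\widehat\theta-\theta)=Z_n+b+o_P(1)=O_P(1)$. The rate follows from
$$
H\preceq NG_i\preceq(1+2\kappa/\delta)H,\qquad\kappa/\delta=(N\delta^3)^{-1/3}.
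$$

If $N\delta^3\to\infty$, then $b\to0$ and $Z_n$ is asymptotically standard normal. The singular values of the deterministic matrix $(NG_i)^{1/2}H^{-1/2}$ tend to one, which proves efficiency. ∎

### B.5 Proof of Theorem 3.5

Take $\kappa=0$, $t_j=(J\widehat y_i)^T\widehat y_j$, and
$$
\widehat H=\rho W^T\widetilde{\mathcal I}_iW=\rho\sum_jw(t_j)\widehat y_j\widehat y_j^T.
$$
The rescaled estimator satisfies
$$
\widehat H(\widehat\theta^{\rm BC}-\theta)=\sum_j\widehat y_j\big\{w(t_j)(A_{ij}-\rho\theta^T\widehat y_j)+\rho^{-1}\widetilde\Gamma_{ij}w'(t_j)\big\}.
$$

We have $w(t_j)=\{1+o(1)\}/s_j$ uniformly, and $\rho\sum_j\|H^{-1/2}(\widehat y_j-y_j)\|^2/s_j\lesssim\epsilon^2/\delta$. Hence $H^{-1/2}\widehat HH^{-1/2}=I+o_P(1)$.

Since $U_AU_A^T=\widehat Y(\widehat Y^T\widehat Y)^{-1}\widehat Y^T$, Lemma A.1 gives $(U_AU_A^T)_{ik}=\Pi_{ik}+O(\epsilon/n)$ and $\widetilde V_{jk}/\rho=v_{jk}+O(\epsilon)$. Thus $\widetilde\Gamma_{ij}/\rho=\Gamma_{ij}+O(\epsilon/n)$. By (A.2), replacing $\widetilde\Gamma_{ij}/\rho$ by $\Gamma_{ij}$ changes the right side, after multiplication by $H^{-1/2}$, by
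$$
O\{\epsilon(N\delta^3)^{-1/2}\}=O\{(\epsilon/\delta)(N\delta)^{-1/2}\}=o(1).
$$
Now (A.4) gives $T_i(\widehat x_i^{\rm BC})=Z_n+o_P(1)$. Together with the convergence of $H^{-1/2}\widehat HH^{-1/2}$, this proves both assertions. ∎
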